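# A Short Convergence Proof for Jointly Sparsified Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

JOINTSPAR (Liu & Mozafari, 2022) is a distributed stochastic gradient method in which every worker uses a bandit rule to decide which gradient blocks to compute and send. Its main guarantee is an $O(1/\sqrt T)$ rate on smooth nonconvex objectives, with explicit dependence on the number of workers and the sparsity budget. The published proof combines a general regret theorem for mirror descent with a Lagrangian analysis of the best fixed sampling distribution. We give a proof that needs neither. The product of the sampling probabilities starts at its largest possible value. Up to a second-order error, the expected logarithm of this product rises whenever the variance exceeds that of uniform sampling, so the total excess variance must be small. The argument is self-contained and gives the published rate with the same leading constant. It also removes the assumption on Bregman divergences and the need to tune the bandit step size to the horizon.

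## 1. Introduction

In data-parallel training, $M$ workers compute stochastic gradients of a loss $f$ and average them at each iteration. If the parameters are split into $D$ blocks, a worker can save computation and communication by handling only a random subset of the blocks. JOINTSPAR selects $s$ blocks on average and learns the selection probabilities during training. The main theorem of Liu & Mozafari (2022, Theorem 4) states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le O\!\left(RLD\sqrt{\frac{2S_\infty}{MsT}}\right),\tag{1}
$$

where $R^2$ bounds the initial loss, $L$ bounds each gradient block, and $S_\infty$ is the smoothness constant.

The difficulty is that a learned probability can fall to a floor $p_{min}$ far below the uniform value $s/D$. Bounding every probability by this floor loses a factor $\sqrt{s/(Dp_{min})}$ in the rate. To obtain (1), we must use the way the probabilities are updated.

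**Existing Approaches.** The published proof shows that the bandit competes with the best fixed distribution in hindsight. It invokes a regret theorem for online mirror descent (Bubeck & Cesa-Bianchi, 2012) and estimates the Bregman divergence of the conjugate of the entropy. It then assumes that the best distribution is within divergence $R^2$ of the initial one, and balances the resulting two terms through the bandit step size. Finally, it bounds the variance of the best distribution using Lagrange multipliers. We know of no other proof of (1) for this algorithm.

**Our Approach.** The rate (1) is the rate of uniform sampling, and JOINTSPAR starts from uniform sampling. It is therefore enough to show that the bandit does little harm relative to its own starting point. The probabilities have a fixed sum, so their product can never exceed its initial value. One chain of elementary inequalities shows that excess variance pushes this product up. No optimal distribution has to be introduced, located or evaluated.

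Our contributions are as follows:

- We prove (1) for the same algorithm and step sizes, using no result from online learning, no convex duality and no Lagrangian.
- We drop all bounds on Bregman divergences, and we show that every sufficiently small bandit step size gives the rate.
- We give an explicit finite-horizon bound, which restores a lower-order term missing from the published analysis.

## 2. Related Work

**Adaptive Sampling.** Unbiased gradient sparsification with nonuniform probabilities was studied by Wangni et al. (2018). The update in JOINTSPAR, with its shifted loss and Kullback–Leibler projection, follows Namkoong et al. (2017), as does the outline of its published analysis. Salehi et al. (2017), Borsos et al. (2018) and Liu et al. (2020) also compare bandit samplers with the best fixed distribution. Zhao et al. (2025) prove dynamic regret bounds for client sampling and use them to show gains over uniform sampling. Menickelly (2026) safeguards a sampler by including a uniform expert in Exp4. These works prove guarantees against a whole class of competitors, which is more than (1) requires.

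**Potential Arguments.** Our ingredients are classical. Theorem 1 is the usual descent argument for nonconvex SGD (Ghadimi & Lan, 2013). Up to an affine change, the logarithm of our product is the relative entropy from the uniform vector to the current one. Relative entropy is the standard potential for multiplicative updates (Kivinen & Warmuth, 1997; Beck & Teboulle, 2003; Bansal & Gupta, 2017), and our inequality (8) is a direct form of the corresponding one-step estimate. Regret against the uniform mixture was studied in its own right by Even-Dar et al. (2008). Linearizing the variance and bounding the second moment of the loss estimates are steps we share with Namkoong et al. (2017) and Liu & Mozafari (2022). Our contribution is to observe that comparison with the starting point carries the whole theorem, and to give the short derivation this permits.

## 3. Convergence of Jointly Sparsified Gradient Descent

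Let $u=s/D$, where $0<p_{min}\le u\le1$, and put $\mathbf u=(u,\dots,u)$. The probability vectors range over

$$
\mathcal P=\Big\{p\in\mathbb R^D:\ \sum_{d=1}^Dp_d=s,\quad p_{min}\le p_d\le1\Big\}.
$$

Liu & Mozafari do not write the constraint $p_d\le1$, although their sampling step requires it. Our proofs apply verbatim to their larger set whenever the resulting algorithm is defined.

Let $g_t^m$ be the stochastic gradient of worker $m$ at iteration $t$, with blocks $g^m_{t,d}$. Algorithm 1 combines their Algorithms 1 and 2.

**Algorithm 1** JOINTSPAR, for worker $m$

Set $p_1^m=\mathbf u$. For $t=1,\dots,T$:

1. Draw $Z^m_{t,d}\sim\mathrm{Bernoulli}(p^m_{t,d})$ for every $d$. Compute $g^m_{t,d}$ only if $Z^m_{t,d}=1$.
2. Send the vector $Q(g_t^m)$ with blocks $Z^m_{t,d}\,g^m_{t,d}/p^m_{t,d}$.
3. Set $x_{t+1}=x_t-\alpha_xG_t$, where $G_t=\frac1M\sum_{m'}Q(g_t^{m'})$.
4. Set $w^m_{t,d}=p^m_{t,d}\exp(-h^m_{t,d})$, where
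$$h^m_{t,d}=\alpha_p\frac{Z^m_{t,d}}{p^m_{t,d}}\left(\frac{L^2}{p_{min}^2}-\frac{\|g^m_{t,d}\|^2}{(p^m_{t,d})^2}\right).$$
5. Set $p^m_{t+1}=\arg\min_{q\in\mathcal P}D_{kl}(q\|w_t^m)$, where $D_{kl}(q\|w)=\sum_dq_d\log(q_d/w_d)$.

We use the usual sampling model. Given the past, the pairs $(g_t^m,Z_t^m)$ are independent across workers, each $Z_t^m$ is independent of $g_t^m$, and $\frac1M\sum_mg_t^m$ has mean $\nabla f(x_t)$. Different workers may hold different data distributions.

**Assumption 1.** The iterates lie in a set $\mathcal X$, and:

1. $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac{S_\infty}2\|y-x\|^2$ for all $x,y\in\mathcal X$;
2. $\|g^m_{t,d}\|\le L$ for all $t,d,m$;
3. $f(x_1)-\inf_{\mathcal X}f\le R^2$.

All three conditions are used by Liu & Mozafari. The first is the form that block smoothness takes in their Equation 9. The third is used in their Equation 12, and follows from their condition $f(x_1)\le R^2$ for a nonnegative loss.

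The second moment of a gradient sparsified with probabilities $p$ is

$$
l_t^m(p)=\sum_{d=1}^D\frac{\|g^m_{t,d}\|^2}{p_d}.\tag{2}
$$

We first record how this quantity controls convergence. All proofs are given in the appendix.

**Theorem 1.** *Under Assumption 1, for every $\alpha_x>0$,*

$$
\Big(1-\frac{S_\infty\alpha_x}2\Big)\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{R^2}{\alpha_x}+\frac{S_\infty\alpha_x}{2M^2}\sum_{m=1}^M\sum_{t=1}^T\mathbb E\,l_t^m(p_t^m).\tag{3}
$$

### 3.1. The Product of the Sampling Probabilities

It remains to bound the last sum in (3). Following the product $\prod_dp^m_{t,d}$ gives the next result, the only place where the bandit update matters.

**Theorem 2.** *Under Assumption 1(2), for every worker $m$ and every $\alpha_p>0$,*

$$
\mathbb E\sum_{t=1}^T\big(l_t^m(p_t^m)-l_t^m(\mathbf u)\big)\le\frac{\alpha_pTDL^4}{2p_{min}^4}.\tag{4}
$$

There is no term in $1/\alpha_p$, so nothing has to be balanced. Since $l_t^m(\mathbf u)\le L^2D^2/s$, substituting (4) into (3) gives the main theorem.

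**Theorem 3.** *Under Assumption 1, run* JOINTSPAR *with any $\alpha_p>0$ and with $\alpha_x=\frac R{LD}\sqrt{\frac{2Ms}{S_\infty T}}$. If $S_\infty\alpha_x<2$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{2+\delta}{2-S_\infty\alpha_x}\;RLD\sqrt{\frac{2S_\infty}{MsT}},
\qquad\text{where }\ \delta=\frac{\alpha_psL^2}{2Dp_{min}^4}.\tag{5}
$$

*For the published choice $\alpha_p=\sqrt{2R^2p_{min}^4/(DTL^4)}$, we have $\delta=Rs/(Dp_{min}^2\sqrt{2DT})$. The prefactor in (5) then tends to $1$ as $T\to\infty$, so (1) holds with leading constant $1$.*

Any $\alpha_p\le2Dp_{min}^4/(sL^2)$ gives $\delta\le1$ and hence also gives (1), even if $\alpha_p$ does not depend on $T$.

**Short horizons.** As in the original proof, the $O(\cdot)$ in (1) discards terms of lower order in $T$. A bound for every $T\ge1$ follows at once. If $S_\infty\alpha_x\le1$, the prefactor in (5) is at most $2+\delta$. If $S_\infty\alpha_x>1$, then Jensen's inequality and the definition of $\alpha_x$ give $\|\nabla f(x_t)\|^2\le DL^2<2R^2S_\infty Ms/(DT)$. In both cases,

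$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le(2+\delta)RLD\sqrt{\frac{2S_\infty}{MsT}}+\frac{2R^2S_\infty Ms}{DT}.
$$

The factor $1-S_\infty\alpha_x/2$ in (3) accounts for the squared mean of $G_t$, which Equation 12 of Liu & Mazafari omits. Some such correction is necessary. For $T=1$, the left side of their finite-horizon bound (their Theorem 3) is $\|\nabla f(x_1)\|^2$, while its right side tends to zero as $M\to\infty$. The correction does not affect (1).

### 3.2. Comparison with Other Fixed Distributions

The main theorem does not need this subsection. We include it to show that the shorter argument also yields the data-dependent bounds of the original analysis.

**Proposition 1.** *Under Assumption 1(2), for every deterministic $q\in\mathcal P$,*

$$
\mathbb E\sum_{t=1}^T\big(l_t^m(p_t^m)-l_t^m(q)\big)\le\frac{D_{kl}(q\|\mathbf u)}{\alpha_p}+\frac{\alpha_pTDL^4}{2p_{min}^4}.\tag{6}
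$$

Liu & Mazafari assume that $D_{kl}(q\|\mathbf u)\le R^2$ for the best $q$. With their $\alpha_p$, the right side of (6) is then at most $RL^2\sqrt{2DT}/p_{min}^2$, which is their Theorem 2. Substituting this into (3) gives their Theorem 3, with the correction just described. Their separate result on the LARS variant concerns a different parameter update, and we do not treat it.

## 4. Conclusion

The convergence rate of JOINTSPAR follows from the standard descent inequality and the fact that uniform probabilities have the largest product. This argument keeps the original dependence on every parameter in the leading term, uses fewer assumptions, and allows a wider range of bandit step sizes.

## A. Proof of Theorem 1

Let $\mathbb E_t$ denote expectation given everything before iteration $t$. Averaging over $Z_t^m$ first gives $\mathbb E_tQ(g_t^m)=\mathbb E_tg_t^m$ and $\mathbb E_t\|Q(g_t^m)\|^2=\mathbb E_t\,l_t^m(p_t^m)$. Thus $\mathbb E_tG_t=\nabla f(x_t)$. The variances of independent workers add, and each variance is at most the second moment, so

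$$
\mathbb E_t\|G_t\|^2\le\|\nabla f(x_t)\|^2+\frac1{M^2}\sum_m\mathbb E_t\,l_t^m(p_t^m).\tag{7}
$$

By smoothness,

$$
\mathbb E_tf(x_{t+1})\le f(x_t)-\alpha_x\|\nabla f(x_t)\|^2+\frac{S_\infty\alpha_x^2}2\,\mathbb E_t\|G_t\|^2.
$$

Insert (7), take expectations and sum over $t$. Since $f(x_1)-\mathbb Ef(x_{T+1})\le R^2$, dividing by $\alpha_x$ gives (3). ∎

## B. Proof of Theorem 2

Fix $m$ and $t$, drop these indices, and write $p^+=p^m_{t+1}$. Put

$$
a_d=\|g_d\|^2,\qquad C=L^2/p_{min}^2,\qquad c_d=C-a_d/p_d^2\in[0,C].
$$

Then $w_d=p_de^{-h_d}$ with $h_d=\alpha_pZ_dc_d/p_d\ge0$.

The point $p^+$ minimizes $D_{kl}(\cdot\|w)$ on the convex set $\mathcal P$, so the derivative at $p^+$ in the direction $\mathbf u-p^+$ is nonnegative. The entries of this direction sum to zero, so that derivative equals $\sum_d(u-p_d^+)\log(p_d^+/w_d)$. Hence

$$
\sum_du\log\frac{p_d^+}{w_d}\ \ge\ \sum_dp_d^+\log\frac{p_d^+}{w_d}\ \ge\ \sum_d(p_d^+-w_d)\ =\ \sum_dp_d(1-e^{-h_d})\ \ge\ \sum_dp_d\Big(h_d-\frac{h_d^2}2\Big).\tag{8}
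$$

The last three steps use, in order, $\log z\ge1-1/z$, the identity $\sum_dp_d^+=\sum_dp_d$, and $e^{-h}\le1-h+h^2/2$ for $h\ge0$.

Let $\mathbb E_Z$ denote expectation given the past and the current gradient $g$. Then $\mathbb E_Zh_d=\alpha_pc_d$ and $p_d\,\mathbb E_Zh_d^2=\alpha_p^2c_d^2\le\alpha_p^2C^2$. Substituting $\log(p_d^+/w_d)=\log(p_d^+/p_d)+h_d$ on the left of (8) and averaging, we get

$$
\frac1{\alpha_p}\mathbb E_Z\sum_du\log\frac{p_d^+}{p_d}+\frac{\alpha_pDC^2}2\ \ge\ \sum_d(p_d-u)c_d\ =\ \sum_da_d\frac{u-p_d}{p_d^2}\ \ge\ \sum_d\Big(\frac{a_d}{p_d}-\frac{a_d}u\Big).\tag{9}
$$

The equality holds because $\sum_d(p_d-u)=0$. In the last inequality, the $d$-th terms differ by $a_d(u-p_d)^2/(up_d^2)\ge0$.

The right side of (9) is $l(p)-l(\mathbf u)$. Take expectations and sum over $t$. The logarithms telescope to

$$
\sum_du\log\frac{p_{T+1,d}}u=u\log\frac{\prod_dp_{T+1,d}}{u^D}\le0,\tag{10}
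$$

where the inequality is that of the arithmetic and geometric means. This proves (4). ∎

## C. Proof of Theorem 3

Since $l_t^m(\mathbf u)\le L^2D^2/s$, Theorem 2 gives $\mathbb E\sum_tl_t^m(p_t^m)\le(1+\delta)TL^2D^2/s$ for every $m$. By Theorem 1,

$$
\Big(1-\frac{S_\infty\alpha_x}2\Big)\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\frac{R^2}{\alpha_xT}+(1+\delta)\frac{S_\infty\alpha_xL^2D^2}{2Ms}=\frac{2+\delta}2\,RLD\sqrt{\frac{2S_\infty}{MsT}}.
$$

Dividing by $1-S_\infty\alpha_x/2>0$ gives (5). With the published step sizes, both $\delta$ and $\alpha_x$ are of order $T^{-1/2}$, so the prefactor tends to $1$. ∎

## D. Proof of Proposition 1

Inequalities (8) and (9) use only that $\mathbf u$ is a fixed point in the set $\mathcal P$. They therefore hold with $q_d$ in place of $u$ in the $d$-th term of each sum. The telescoped sum (10) becomes

$$
\sum_dq_d\log\frac{p_{T+1,d}}{p_{1,d}}=D_{kl}(q\|\mathbf u)+\sum_dq_d\log\frac{p_{T+1,d}}{q_d}\le D_{kl}(q\|\mathbf u)+\sum_d(p_{T+1,d}-q_d)=D_{kl}(q\|\mathbf u),
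$$

where we used $\log z\le z-1$. This proves (6). ∎
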